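# The Signed Finite Context Property and the Learning of Linear Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanazawa and Yoshinaka exhibited an unambiguous linear language that has no grammar with even the very weak finite context property. We show that this obstacle disappears when contexts and derivations may cancel. Every weighted linear grammar over a field is equivalent to one whose nonterminals generate finite linear combinations of quotients of the target. This yields a Myhill–Nerode theorem for weighted linear grammars, and a distributional learner that identifies all unambiguous linear languages from positive data and membership queries. We then show that a weighted linear grammar can be reconstructed exactly, with polynomially many arithmetic operations, from its inner products with random acyclic automata. In particular, noncommutative skew circuits can be reconstructed from black-box access. The property can fail for an unambiguous concatenation of two linear languages.

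**Keywords:** grammatical inference, distributional learning, finite context property, linear languages, weighted grammars, noncommutative rank

## 1 Introduction

In the distributional learning of Clark [5] and Yoshinaka [21], the dual learner names a nonterminal by a finite set of contexts. It tests a string against that name by asking whether all the contexts accept it. Kanazawa and Yoshinaka [14] determined exactly when this learner succeeds: the target must have a grammar with the *very weak finite context property*. They also showed that the condition fails for a language as simple as

$$\{a^mcb^{2m}\mid m\ge 0\}\cup\{a^mdb^n\mid n\le m\le 2n\},$$

which is linear and unambiguous. Their later work enlarged the class of targets by admitting negative tests [15] and extended regular expressions over tests [16]. In each case, however, the existence of suitable tests is an assumption about the target.

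Finite automata need no such assumption. The states of a minimal weighted automaton are always linear combinations of quotients [9], and this fact underlies their efficient learnability [4]. Linear grammars are the next natural class, and here the known learners rely on restrictions such as even linearity [19] or determinism [12]. These restrictions tell the learner how the two ends of a string are aligned. In general the alignment is hidden, and a context mixes derivations that are at different stages. Bailly et al. [2] address this difficulty for weighted transducers by a convex relaxation.

We show that weighted linear grammars need no distributional assumption either. Say that a weighted grammar has the *signed finite context property* if each nonterminal generates a finite linear combination of two-sided quotients of the target. Every weighted linear grammar is equivalent to one of polynomial size with this property (Theorem 8). Over the two-element field, this amounts to replacing "accepted by all contexts in $C$" with "accepted by an odd number of contexts in $C$", and counting derivations modulo 2. The same theorem characterizes the series of weighted linear grammars without reference to grammars. As with the very weak property, the tests need not recover the nonterminals of the original grammar.

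Two learning results follow. A dual learner with ordinary membership queries converges on exactly the series of weighted linear grammars, and hence on all unambiguous linear languages (Theorem 12). A second learner uses random linear combinations of contexts, and its *total* work is polynomial in the size of the target (Theorem 15). It needs no examples and no equivalence queries, but it uses a stronger form of membership query, which sums the target against an acyclic weighted automaton. This is the usual black-box model for noncommutative circuits. Polynomial reconstruction in that model was known for branching programs [1], and we obtain it for skew circuits [17], which can be exponentially smaller [18]. Finally, we show that the signed property does not extend to all unambiguous context-free languages (Theorem 18).

The rank used in our proofs is a finite-dimensional form of Cohn's inner rank [6]. The submodularity argument, and the iteration behind Lemma 14, are adapted from work on shrunk subspaces and Wong sequences [10,13]. The one deep result we use is the degree bound of Derksen and Makam [7], and it is needed only in Section 6.

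## 2 Preliminaries

Fix a field $K$ and an alphabet $\Sigma$ of size $\sigma$. A *series* is a function $f:\Sigma^*\to K$, and a *polynomial* is a series with finite support. Series form a ring $K\langle\!\langle\Sigma\rangle\!\rangle$ under $(gh)(w)=\sum_{w=xy}g(x)h(y)$. We identify a language with its characteristic series.

The *quotient* of $f$ by a context $(u,v)$ is given by $(u\backslash f/v)(x)=f(uxv)$. This extends bilinearly to $\lambda\backslash f/\mu$ for polynomials $\lambda,\mu$. For letters $a,b$,

$$a\backslash(gh)=(a\backslash g)h+g(\varepsilon)(a\backslash h),\qquad (gh)/b=g(h/b)+h(\varepsilon)(g/b).\tag{1}$$

A series $r$ is *rational* if its right quotients $r/v$ span a finite-dimensional space. These are the series of weighted finite automata [9].

A *weighted CFG* has a weight $\mathrm{wt}(\cdot)\in K$ on each production and an initial weight $\iota_A$ on each nonterminal. We require that there be no derivation $A\Rightarrow^+A$. The series $g_A$ maps a string to the total weight of its derivation trees from $A$, and the grammar generates $\sum_A\iota_Ag_A$. An unambiguous grammar with all weights 1 generates its language over every field.

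We take the productions of a *linear* grammar to have the forms $A\to\varepsilon$, $A\to aB$, and $A\to Bb$. Splitting long productions and removing unit productions gives this form at polynomial cost. Thus

$$g_A=\mathrm{wt}(A\to\varepsilon)+\sum_{a,B}\mathrm{wt}(A\to aB)\,ag_B+\sum_{b,B}\mathrm{wt}(A\to Bb)\,g_Bb.\tag{2}$$

These equations determine the values of the $g_A$ by induction on length. A series generated by such a grammar is called *linear*.

For a space $V$ of series, let $\Sigma V$ be the span of all $ag$ with $a\in\Sigma$ and $g\in V$, and define $V\Sigma$ similarly. Call $V$ *self-supporting* if it is finite-dimensional and

$$V\subseteq K+\Sigma V+V\Sigma.$$

A basis of such a space satisfies equations of the form (2). Hence every member of $V$ has a linear grammar whose nonterminals generate that basis.

## 3 Ranks and Hulls

A *division space* is a $K$-vector space $M$ with a distinguished subspace of *divisible* elements and, for each $b\in\Sigma$, a linear map $m\mapsto m/b$ from that subspace to $M$. A *morphism* is a linear map $T$ such that, for divisible $m$, the element $Tm$ is divisible and $T(m/b)=(Tm)/b$.

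We need two examples. The first is $K\langle\!\langle\Sigma\rangle\!\rangle$, with every element divisible. The left quotients $g\mapsto a\backslash g$ are endomorphisms of it.

The second is the space $M_n$ of formal sums

$$m=r_0+y_1r_1+\dots+y_nr_n\qquad(r_i\in K\langle\!\langle\Sigma\rangle\!\rangle),$$

where the $y_i$ are new symbols. Here $m$ is divisible if $r_1(\varepsilon)=\dots=r_n(\varepsilon)=0$, and $m/b$ is taken coordinatewise. By (1), substituting any series for $y_1,\dots,y_n$ gives a morphism from $M_n$ to $K\langle\!\langle\Sigma\rangle\!\rangle$. The coordinatewise quotient makes sense for all $m\in M_n$. A finite-dimensional subspace of $M_n$ is *stable* if it is closed under all these quotients. Sums of stable spaces are stable.

For a finite-dimensional subspace $V$ of a division space, put

$$R(V)=\{m\in V\mid m\text{ is divisible and }m/b\in V\text{ for all }b\},\qquad \delta(V)=\dim V-\dim R(V).$$

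Informally, the elements of $R(V)$ can be defined within $V$ by productions that emit a letter on the right, and $\delta(V)$ counts what is left over. In the rest of this section, $H,H',V,V'$ are finite-dimensional.

**Lemma 1.** *Let $X$ be a subspace such that $m/b\in X$ for all $m\in R(V)\cap X$ and $b\in\Sigma$. Then $\delta(V\cap X)\le\delta(V)$, and equality implies $V=(V\cap X)+R(V)$.*

*Proof.* The assumption gives $R(V\cap X)=R(V)\cap X$. So the natural map from $(V\cap X)/R(V\cap X)$ to $V/R(V)$ is injective, and it is onto if the dimensions agree. $\square$

**Lemma 2.** *If $T:M\to M'$ is a morphism, $V\subseteq M$, and $V'\subseteq M'$, then*

$$\delta(V'+TV)+\delta(V\cap T^{-1}V')\le\delta(V')+\delta(V).$$

*Proof.* Let $V''=V\cap T^{-1}V'$. Then $T$ induces an isomorphism from $V/V''$ to $(V'+TV)/V'$. It also maps $R(V)$ into $R(V'+TV)$. For $m\in R(V)$, we have $Tm\in R(V')$ exactly when $m$ and all $m/b$ lie in $V''$. Hence $R(V)/R(V'')$ embeds in $R(V'+TV)/R(V')$. Subtracting dimensions gives the inequality. $\square$

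The *rank* $\operatorname{rk}H$ is the least value of $\delta(V)$ over $V\supseteq H$. A space attaining this value is a *cover* of $H$. By Lemma 2 with $T$ the identity, covers are closed under sums and intersections. So $H$ has a least cover $H^*$, its *hull*. Define

$$\begin{aligned}\operatorname{dep}(H)&=\bigcup\{V\mid V\text{ is a cover of }H\},\\ \operatorname{gen}(H)&=\bigcup\{V\mid V=H^*+R(V)\}.\end{aligned}$$

Both families are closed under sums. Thus both unions are subspaces, and any finite-dimensional subspace of a union lies in a single member of its family. If $V=H^*+R(V)$, then $H^*/R(H^*)$ maps onto $V/R(V)$, so $V$ is a cover. Hence $\operatorname{gen}(H)\subseteq\operatorname{dep}(H)$.

**Lemma 3.**

(i) *If $T$ is a morphism and $TH\subseteq H'$, then $T(H^*)\subseteq H'^*$, $T\operatorname{dep}(H)\subseteq\operatorname{dep}(H')$, and $T\operatorname{gen}(H)\subseteq\operatorname{gen}(H')$.*

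(ii) *If $H\subseteq H'$, then $\operatorname{rk}H\le\operatorname{rk}H'$. Equality holds if and only if $H'\subseteq\operatorname{dep}(H)$, and then $\operatorname{dep}(H')=\operatorname{dep}(H)$.*

(iii) *If $H\subseteq H'$, then $H'\subseteq\operatorname{gen}(H)$ if and only if $H'^*=H^*+R(H'^*)$, and then $\operatorname{gen}(H')=\operatorname{gen}(H)$.*

*Proof.* (i). Let $V,V'$ be covers of $H,H'$. Since $V\cap T^{-1}V'\supseteq H$ and $V'+TV\supseteq H'$, Lemma 2 forces these two spaces to be covers of $H$ and $H'$. This gives the second inclusion. Taking $V,V'$ to be the hulls gives the first. For the third, let $V=H^*+R(V)$ and $V'=H'^*+TV$. Then $V'=H'^*+R(V')$ by the first inclusion.

(ii). The inequality is immediate. If some cover of $H$ contains $H'$, the ranks are equal. If the ranks are equal, every cover of $H'$ is a cover of $H$, so $H'\subseteq\operatorname{dep}(H')\subseteq\operatorname{dep}(H)$. The inclusion $\operatorname{dep}(H)\subseteq\operatorname{dep}(H')$ follows from (i).

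(iii). Suppose $H'\subseteq V=H^*+R(V)$. Then $V$ is a cover of both $H$ and $H'$, and $H^*\subseteq H'^*\subseteq V$. In

$$H^*/R(H^*)\to H'^*/R(H'^*)\to V/R(V),$$

the three spaces have the same dimension and the composite is onto. So the first map is bijective, which says that $H'^*=H^*+R(H'^*)$. Conversely, this equation turns $V=H'^*+R(V)$ into $V=H^*+R(V)$. Hence $H'\subseteq\operatorname{gen}(H')\subseteq\operatorname{gen}(H)$, and (i) gives equality of the last two spaces. $\square$

**Lemma 4.** *Let $W\subseteq M_n$ be stable and $H\subseteq W$.*

(i) *$\operatorname{rk}H\le n$ and $H^*\subseteq W$.*

(ii) *If $H=H_0\subseteq\dots\subseteq H_j$ are finite-dimensional subspaces of $M_n$ of the same rank, and $H_{i+1}\not\subseteq\operatorname{gen}(H_i)$ for all $i<j$, then $j\le\dim W$.*

*Proof.* (i). $R(W)$ consists of all divisible elements of $W$, so $\delta(W)\le n$. By Lemma 1, $H^*\cap W$ is a cover of $H$, so it equals $H^*$.

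(ii). The space $H_i^*\cap W$ contains $H$, and Lemma 1 gives $\delta(H_i^*\cap W)\le\delta(H_i^*)=\operatorname{rk}H$. Equality must hold, so

$$H_i^*=(H_i^*\cap W)+R(H_i^*).$$

If $H_i^*\cap W=H_{i+1}^*\cap W$, it follows that $H_{i+1}^*=H_i^*+R(H_{i+1}^*)$, which Lemma 3(iii) excludes. So the subspaces $H_i^*\cap W$ of $W$ increase strictly. $\square$

**Lemma 5.** *Let $\mathrm{ev}:M\to K\langle\!\langle\Sigma\rangle\!\rangle$ be a morphism, and let $\partial_a$ $(a\in\Sigma)$ be endomorphisms of $M$ with $\mathrm{ev}(\partial_am)=a\backslash\mathrm{ev}(m)$. Put $H^+=H+\sum_a\partial_aH$ and $V=(H^+)^*$. If $H^+\subseteq\operatorname{gen}(H)$, then $\mathrm{ev}(V)$ is self-supporting.*

*Proof.* By Lemma 3, $V=H^*+R(V)$ and $\partial_a(H^*)\subseteq V$. Write $c=\mathrm{ev}(m)(\varepsilon)$. For $m\in H^*$, use $\mathrm{ev}(m)=c+\sum_aa\,\mathrm{ev}(\partial_am)$. For $m\in R(V)$, use $\mathrm{ev}(m)=c+\sum_b\mathrm{ev}(m/b)\,b$. $\square$

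## 4 The Signed Finite Context Property

A weighted CFG generating $f$ has the *signed finite context property* (*signed FCP*) if each $g_A$ is a finite linear combination of quotients $u\backslash f/v$. Like the strong property of [14], this asks that the contexts determine exactly what a nonterminal generates.

For example, let $S=\sum_ma^mcb^m$, $T=\sum_ma^mdb^{2m}$, and $f=S+T$. Put $g=a\backslash f/b-f=Tb-T$. Allowing long productions for readability, we have

$$f=c+d+afb+agb,\qquad g=db-d+agbb.$$

This grammar has the signed FCP, and it uses neither $S$ nor $T$.

Now fix a linear grammar with $n$ nonterminals that generates $f$. We lift its left quotients to $M_n$, indexing the symbols $y_A$ by nonterminals. Let

$$e_A=\mathrm{wt}(A\to\varepsilon)+\sum_{a,B}\mathrm{wt}(A\to aB)\,ag_B,$$

and let $\mathrm{ev}$ be the morphism that substitutes $e_A$ for $y_A$. Let $\hat g_A\in M_n$ be the unique solution of

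$$\hat g_A=y_A+\sum_{b,B}\mathrm{wt}(A\to Bb)\,\hat g_Bb.$$

Comparison with (2) shows that $\mathrm{ev}(\hat g_A)=g_A$. The span $W_0$ of the $\hat g_A$ is stable. It contains $\hat e_{A,a}=\sum_B\mathrm{wt}(A\to aB)\hat g_B$, which evaluates to $a\backslash e_A$. For $m=r_0+\sum_Ay_Ar_A$, define

$$\partial_am=a\backslash r_0+\sum_A\bigl(\hat e_{A,a}r_A+e_A(\varepsilon)(a\backslash r_A)\bigr).$$

By (1), we have $\mathrm{ev}(\partial_am)=a\backslash\mathrm{ev}(m)$ and

$$(\partial_am)/b=\partial_a(m/b)+\sum_Ar_A(\varepsilon)\,(\hat e_{A,a}/b).\tag{3}$$

If $m$ is divisible, so is $\partial_am$, and the sum in (3) vanishes. Thus $\partial_a$ is an endomorphism.

Put $\hat f_\varepsilon=\sum_A\iota_A\hat g_A$ and $\hat f_{ua}=\partial_a\hat f_u$. Extend this linearly to $\hat f_\lambda$ for polynomials $\lambda$, so that $\mathrm{ev}(\hat f_\lambda)=\lambda\backslash f$. Let $F$ be the span of all $\hat f_u$, and let $H_U$ be the span of those with $u\in U$. A *product of length $j$* is a polynomial $\alpha_1\cdots\alpha_j$ in which each $\alpha_i$ is a linear combination of letters. Every string is a product.

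**Lemma 6.** *If $\lambda$ is a product of length $j$, then $\hat f_\lambda$ lies in a stable space of dimension at most $n(j+1)$.*

*Proof.* For $j=0$, take $W_0$. If $W$ is stable and $\partial$ is a linear combination of the $\partial_a$, then $W_0+\partial W$ is stable by (3). $\square$

In particular, every finite-dimensional subspace of $F$ has rank at most $n$. Put

$$\ell=(n+1)^3,\qquad s=(\sigma+1)n\ell(\ell+1).$$

**Lemma 7.** *There is a prefix-closed set $U$ of at most $\ell$ strings such that $\varepsilon\in U$ and $F\subseteq\operatorname{gen}(H_U)$.*

*Proof.* Start with $U=\{\varepsilon\}$. As long as $\hat f_{ua}\notin\operatorname{dep}(H_U)$ for some $u\in U$ and $a\in\Sigma$, add $ua$ to $U$. Each step raises the rank, so there are at most $n$ steps. At the end, $H_U^+\subseteq\operatorname{dep}(H_U)$, and Lemma 3 gives

$$\partial_a\operatorname{dep}(H_U)\subseteq\operatorname{dep}(H_U^+)=\operatorname{dep}(H_U).$$

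Hence $F\subseteq\operatorname{dep}(H_U)$, and further additions to $U$ cannot change the rank. By Lemma 6, the present $H_U$ lies in a stable space of dimension at most $n(n+1)^2$.

Now continue in the same way with $\operatorname{gen}$ in place of $\operatorname{dep}$. By Lemma 4(ii), there are at most $n(n+1)^2$ further steps, so $|U|\le\ell$. At the end, $\operatorname{gen}(H_U)$ is closed under all $\partial_a$ by Lemma 3, so it contains $F$. $\square$

**Theorem 8.** *The following are equivalent for a series $f$ over any field.*

(a) *$f$ is linear.*

(b) *There are finitely many series $e_1,\dots,e_k$ such that every left quotient $u\backslash f$ has the form $e_1r_1+\dots+e_kr_k$ with $r_1,\dots,r_k$ rational.*

(c) *$f$ has a linear grammar with the signed FCP.*

*If $f$ has a linear grammar with $n$ nonterminals, the grammar in (c) can be chosen to have at most $s$ nonterminals and to use only contexts $(u,v)$ with $|u|\le\ell$ and $|v|\le s$.*

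*Proof.* (a) $\Rightarrow$ (c). Take $H=H_U$ from Lemma 7 and let $V=(H^+)^*$. By Lemma 5, $\mathrm{ev}(V)$ is self-supporting, and it contains $f$. The space $H^+$ is spanned by at most $(\sigma+1)\ell$ elements $\hat f_u$ with $|u|\le\ell$. So $\dim V\le s$ by Lemmas 6 and 4(i).

Let $V_j$ consist of the $m\in V$ for which $\mathrm{ev}(m)$ is a linear combination of quotients $u\backslash f/v$ with $|u|\le\ell$ and $|v|\le j$. Then $H^+\subseteq V_0$, and $V_j=V_{j+1}$ for some $j\le s$. For $m\in R(V)\cap V_j$ we have $\mathrm{ev}(m/b)=\mathrm{ev}(m)/b$, so $m/b\in V_{j+1}=V_j$. By Lemma 1, $V_j$ is a cover of $H^+$. Since $V$ is the least cover, $V_j=V$. A basis of $\mathrm{ev}(V)$ gives the required grammar.

(c) $\Rightarrow$ (a) is trivial.

(a) $\Rightarrow$ (b). By Lemma 6, the coordinates of $\hat f_u$ are rational. So the series $1$ and $e_A$ suffice.

(b) $\Rightarrow$ (a). Let $\mathrm{ev}$ now substitute $e_i$ for $y_i$ in $M_k$. Lift each $u\backslash f$ to an element with rational coordinates, and let $F$ be the span of the lifts. Every finite-dimensional subspace of $F$ lies in a stable space, so its rank is at most $k$. Choose one of maximal rank that contains the lift of $f$. By Lemma 4(ii), it extends to a finite-dimensional $H\subseteq F$ with $F\subseteq\operatorname{gen}(H)$.

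By Lemma 3(i), $\mathrm{ev}(F)\subseteq\operatorname{gen}(\mathrm{ev}(H))$. The space $\mathrm{ev}(F)$ is closed under left quotients. Apply Lemma 5 to $\mathrm{ev}(H)$ in $K\langle\!\langle\Sigma\rangle\!\rangle$, with the identity morphism and the left quotients as endomorphisms. This gives a self-supporting space containing $f$. $\square$

With scalars in place of the rational series $r_i$, condition (b) is Fliess's characterization of weighted automata. Taking $K=\mathbb F_2$ in Theorem 8 gives a statement about the GF(2)-grammars of Bakinova et al. [3].

**Corollary 9.** *For every unambiguous linear language $L$, there is a linear grammar generating $L$ over $\mathbb F_2$ in which each nonterminal $A$ has a finite set $C_A$ of contexts with the following property. A string $x$ has an odd number of derivations from $A$ if and only if $uxv\in L$ for an odd number of $(u,v)\in C_A$.*

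We also record a length bound for later use. For multitape automata, which cover linear grammars with a marked center, see [11,20]. Write $B(n)=\ell+s$.

**Corollary 10.** *If $f$ has a linear grammar with at most $n$ nonterminals and vanishes on all strings of length at most $B(n)$, then $f=0$.*

*Proof.* In the grammar given by Theorem 8, every $g_A(\varepsilon)$ is zero. So all productions $A\to\varepsilon$ have weight zero. $\square$

## 5 Distributional Learning

Both of our learners call a procedure FIT. Its input is a list of series $f_1,\dots,f_p$, where $f_1=f$ is the target, and a linear *test* $\tau$ from series to a finite-dimensional space. FIT needs only the images under $\tau$ of

$$1,\quad f_i,\quad af_i,\quad f_ia\qquad(1\le i\le p,\ a\in\Sigma).\tag{4}$$

For $c\in K^p$, write $f_c=\sum_ic_if_i$, and for a subspace $X$, write $f_X=\{f_c\mid c\in X\}$. Starting from $X=K^p$, FIT repeats the assignment

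$$X:=\{c\in X\mid\tau(f_c)\in\tau(K+\Sigma f_X+f_X\Sigma)\}$$

until $X$ stops shrinking. It fails if $(1,0,\dots,0)\notin X$. Otherwise, it takes as nonterminals a basis of $X$ containing this vector, which becomes the start symbol. For each basis vector $c$, it chooses an equation of the form (2) for $f_c$ whose two sides agree under $\tau$. All this is linear algebra and takes polynomially many field operations.

**Lemma 11.**

(i) *If the span of $f_1,\dots,f_p$ includes a self-supporting space containing $f$, then FIT succeeds for every $\tau$.*

(ii) *If the equations returned by FIT hold on all strings of length at most $N$, then its grammar agrees with $f$ on those strings.*

*Proof.* (i). If $V$ is such a space, $X$ includes $\{c\mid f_c\in V\}$ throughout the iteration.

(ii). By induction on length, each nonterminal $c$ generates a series that agrees with $f_c$ up to length $N$. $\square$

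Algorithm 1 receives an enumeration of the support $L\ne\emptyset$ of $f$, and a membership query on $w$ returns $f(w)$. When $f$ is a language, these are the information sources used in [14]. We write $\mathrm{Sub}(D)$ and $\mathrm{Con}(D)$ for the sets of substrings and contexts that occur in $D$.

---

**Algorithm 1:** Signed dual learner.

**Data:** An enumeration $w_1,w_2,\dots$ of $L$; membership oracle for $f$.

let $C:=\{(\varepsilon,\varepsilon)\}$, and start with no hypothesis;

**for** $i=1,2,\dots$ **do**

1. let $D_i:=\{w_1,\dots,w_i\}$ and $T_i:=\mathrm{Sub}(D_i)\cup\Sigma\,\mathrm{Sub}(D_i)\cup\mathrm{Sub}(D_i)\,\Sigma$;
2. if there is a hypothesis and its equations hold on $T_i$, output it and go to the next stage;
3. call FIT on the quotients $u\backslash f/v$ with $(u,v)\in C$, taking $\tau$ to be restriction to $T_i$;
4. if FIT succeeds, adopt and output its grammar; otherwise, discard the hypothesis and let $C:=\mathrm{Con}(D_i)$.

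---

Each stage uses a number of queries and field operations polynomial in $\sigma$ and the size of the data. The learner *converges* if it outputs the same grammar at all sufficiently late stages.

**Theorem 12.** *Algorithm 1 converges if and only if $f$ is linear. The grammar it converges to generates $f$ and has the signed FCP. In particular, over $\mathbb F_2$ it identifies every nonempty unambiguous linear language with polynomial update time.*

*Proof.* The series in (4) have their supports in $\bigcup_iT_i$. So the equations of a hypothesis that is kept forever hold on all strings. Its nonterminals therefore generate the series $f_c$, and it generates $f$.

Suppose $f$ is linear. Theorem 8 supplies finitely many contexts whose quotients span a space as in Lemma 11(i). We may drop those with zero quotient, and the others eventually belong to $\mathrm{Con}(D_i)$. After that, FIT fails at most once. So $C$ is eventually constant, and there is a hypothesis at every later stage. The series (4) then span a fixed finite-dimensional space, on which restriction to $T_i$ is injective for large $i$. From then on, the equations of the hypothesis are true and it is never replaced. $\square$

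## 6 Learning in Polynomial Time from Random Contexts

Theorem 12 does not bound the total work. Although the contexts in Theorem 8 have polynomial length, the proof may combine exponentially many of them. We now show that polynomially many *random combinations* of contexts suffice, chosen without looking at the target.

An *automaton query* presents an acyclic weighted automaton computing a polynomial $\pi$, and receives

$$\langle f,\pi\rangle=\sum_wf(w)\pi(w).$$

A membership query is the case of a single path. A teacher who has a grammar for $f$ can answer with polynomially many operations, by the usual intersection construction. If $f$ is a probability distribution, the answer is the expectation of $\pi$.

In this section, $K$ is $\mathbb Q$ or a finite field. Random scalars are drawn uniformly and independently from a finite set $\Omega\subseteq K$. A *batch of length $N$* is obtained by drawing linear combinations of letters $\alpha_1,\dots,\alpha_N$ with random coefficients. Its members are the products $\alpha_1\cdots\alpha_j$ for $0\le j\le N$.

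**Lemma 13.** *Let $T$ be a linear map on polynomials with $T(w)\ne0$ for some string $w$ of length at most $N$. Except with probability $N/|\Omega|$, a batch of length $N$ has a member $\pi$ with $T(\pi)\ne0$.*

*Proof.* Compose $T$ with a linear functional that is nonzero on $T(w)$. Its value at $\alpha_1\cdots\alpha_{|w|}$ is a polynomial of degree $|w|$ in the random coefficients. It is nonzero because distinct strings contribute distinct monomials. Apply the Schwartz–Zippel lemma. $\square$

For right contexts we use matrices in place of scalars, together with the following result.

> **Derksen–Makam bound** [7]. Let $\pi_0,\dots,\pi_k:R\to Q$ be linear maps between spaces of the same dimension $r\ge1$. Suppose $\dim\sum_i\pi_i(R')\ge\dim R'$ for every subspace $R'\subseteq R$. Then, for every $t\ge r$, $\det\bigl(\sum_i\pi_i\otimes Z_i\bigr)$ is a nonzero polynomial in the entries of the $t\times t$ matrices $Z_i$.

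It suffices to know this over the algebraic closure of $K$. The hypothesis passes to the closure because the least subspace maximizing $\dim R'-\dim\sum_i\pi_i(R')$ is unique, and hence Galois-invariant. See also [13].

**Lemma 14.** *Let $H\subseteq M_n$ be finite-dimensional, let $V=H^*$ have dimension at most $t$, and let $\varphi$ be a nonzero linear functional on $V$ that vanishes on $H$. Draw random $t\times t$ matrices $Z_b$ for $b\in\Sigma$. Except with probability $t^2/|\Omega|$, there is an $m\in V$ with $\varphi(m)\ne0$ such that $\mathrm{ev}(m)$ lies in the span of*

$$\Bigl\{\mathrm{ev}(h)/\mu\ \Bigm|\ h\in H,\ \mu\text{ is an entry of }\bigl(\textstyle\sum_bZ_bb\bigr)^j\text{ for some }j\le t^2\Bigr\}.$$

*Proof.* Let $R=R(V)\cap\ker\varphi$ and $Q=V/H$. Define $\pi_0,\pi_b:R\to Q$ by $\pi_0(m)=m+H$ and $\pi_b(m)=m/b+H$. For a subspace $R'\subseteq R$, put $V'=H+R'+\sum_bR'/b$. We claim that

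$$\dim R-\dim R'\ge\dim V-\dim V'.\tag{5}$$

This is trivial if $V'=V$. Otherwise $\delta(V')\ge\delta(V)+1$, because $V$ is the least cover. Since $R'\subseteq R(V')$ and $\dim R\ge\dim R(V)-1$, we obtain (5).

Taking $R'=0$ shows that $\dim R\ge\dim Q\ge 1$. Add $\dim R-\dim Q$ coordinates to $Q$, and add to our maps a basis of all linear maps from $R$ into the new coordinates. The joint image of a nonzero $R'$ then has dimension $\dim R-(\dim V-\dim V')$, which is at least $\dim R'$ by (5). So the Derksen–Makam bound applies.

Discarding the new coordinates, we find that $\pi_0\otimes Z_0+\sum_b\pi_b\otimes Z_b$ is onto for generic $t\times t$ matrices. Composing with $I\otimes Z_0^{-1}$ and renaming the matrices, we find that some maximal minor of

$$\pi_0\otimes I-z\sum_b\pi_b\otimes Z_b\tag{6}$$

is a nonzero polynomial in the entries of the $Z_b$ when $z=1$. This minor has order $t\dim Q\le t^2$. Except with probability $t^2/|\Omega|$, it is therefore a nonzero polynomial $\Delta(z)=\sum_i\Delta_iz^i$ for our random $Z_b$. Its degree is at most $t^2$.

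Choose $\mathbf v\in V^t$ with $\varphi(\mathbf v)\ne0$, where maps act on vectors componentwise. By Cramer's rule, (6) maps some polynomial vector $\sum_i\mathbf r_iz^i$, with $\mathbf r_i\in R^t$, to $\Delta(z)\mathbf v$ modulo $H$. Writing $P\mathbf r=\sum_bZ_b(\mathbf r/b)$ and $\mathbf r_{-1}=0$, we have

$$\mathbf r_i-P\mathbf r_{i-1}=\Delta_i\mathbf v+\mathbf h_i\qquad\text{with }\mathbf h_i\in H^t.$$

Let $j$ be least with $\Delta_j\ne0$. Since $\varphi$ vanishes on $R$ and on $H$, we get $\varphi(P\mathbf r_{j-1})\ne0$. So $j\ge1$, and some component $m\in V$ of $P\mathbf r_{j-1}$ has $\varphi(m)\ne0$.

For a vector $\mathbf g$ of series, put $E\mathbf g=\sum_bZ_b(\mathbf g/b)$. The components of $\mathbf r_i$ are divisible, so $\mathrm{ev}(P\mathbf r_i)=E\,\mathrm{ev}(\mathbf r_i)$. As $\mathbf r_i=P\mathbf r_{i-1}+\mathbf h_i$ for $i<j$, it follows that

$$\mathrm{ev}(P\mathbf r_{j-1})=\sum_{i<j}E^{j-i}\,\mathrm{ev}(\mathbf h_i).$$

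Finally, $(E^k\mathbf g)(x)=\sum_{b_1,\dots,b_k}Z_{b_1}\cdots Z_{b_k}\,\mathbf g(xb_1\cdots b_k)$. So every component of the right-hand side lies in the stated span. $\square$

---

**Algorithm 2:** Learner with random contexts.

**Parameters:** A bound $n$ on the number of nonterminals; a finite set $\Omega\subseteq K$.

**Data:** An oracle for automaton queries to $f$.

1. let $k:=n+n^2(\ell+1)^2+1$ and $t:=(\sigma+1)kn(\ell+1)(\ell+2)$;
2. draw $k$ batches of length $\ell$, and let $\Lambda$ consist of their members $\lambda$ and all $\lambda a$ with $a\in\Sigma$;
3. draw $t$ tuples $(Z_b)_{b\in\Sigma}$ of $t\times t$ matrices, and let $\Gamma$ consist of the entries of $(\sum_bZ_bb)^j$ for all these tuples and $0\le j\le t^2$;
4. list the series $\lambda\backslash f/\mu$ with $\lambda\in\Lambda$ and $\mu\in\Gamma$ as $f_1,\dots,f_p$, where $f_1=f$;
5. let $N:=B(n+p)$, draw $(2\sigma+1)p+1$ batches of length $N$, and let $\tau(g)$ list $\langle g,\pi\rangle$ for all their members $\pi$;
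6. return the result of FIT on $f_1,\dots,f_p$ and $\tau$.

---

**Theorem 15.** *Algorithm 2 uses $\mathrm{poly}(n,\sigma)$ field operations and nonadaptive automaton queries, each of polynomial size. If $f$ has a linear grammar with at most $n$ nonterminals, the algorithm returns a linear grammar generating exactly $f$, except with probability $\mathrm{poly}(n,\sigma)/|\Omega|$.*

*Proof.* All the parameters are polynomial in $n$ and $\sigma$. We have $\langle\lambda\backslash f/\mu,\pi\rangle=\langle f,\lambda\pi\mu\rangle$, and $\lambda\pi\mu$ is computed by a layered automaton of width $t$ and polynomial length. Testing $af_i$ or $f_ia$ against a product reduces to testing $f_i$ against that product without its first or last factor. This gives the resource bound.

We may assume that the target grammar has exactly $n$ nonterminals. Below we apply Lemmas 13 and 14 polynomially many times, each time to a fresh draw and to data determined by earlier draws. Assume that all these applications succeed.

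*Left contexts.* Let $H_i$ be the span of the $\hat f_\lambda$ with $\lambda$ in the first $i$ batches, and take $U$ from Lemma 7. Its strings are shorter than $\ell$. While $H_U\not\subseteq\operatorname{dep}(H_i)$, Lemma 13 shows that the next batch supplies an element outside $\operatorname{dep}(H_i)$, which raises the rank. Ranks in $F$ are at most $n$, so $H_U\subseteq\operatorname{dep}(H_n)$. By Lemma 3,

$$F\subseteq\operatorname{dep}(H_U)\subseteq\operatorname{dep}(H_n+H_U)=\operatorname{dep}(H_n).$$

Thus the rank is constant from $H_n$ on. By Lemma 6, $H_n$ lies in a stable space of dimension at most $n^2(\ell+1)^2$.

While $H_U\not\subseteq\operatorname{gen}(H_i)$, the next batch supplies an element outside $\operatorname{gen}(H_i)$. By Lemma 4(ii), this happens at most $n^2(\ell+1)^2$ times for $i\ge n$. So $H=H_k$ satisfies $H_U\subseteq\operatorname{gen}(H)$, and

$$F\subseteq\operatorname{gen}(H_U)\subseteq\operatorname{gen}(H+H_U)=\operatorname{gen}(H).$$

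Let $V=(H^+)^*$. By Lemma 5, $\mathrm{ev}(V)$ is self-supporting, and it contains $f$. The space $H^+$ is spanned by the $\hat f_\lambda$ with $\lambda\in\Lambda$. Hence $\dim V\le t$ by Lemmas 6 and 4(i).

*Right contexts.* Let $V_0=H^+$. For $i\ge1$, let $V_i$ consist of the $m\in V$ such that $\mathrm{ev}(m)$ is in the span of the $\lambda\backslash f/\mu$ with $\lambda\in\Lambda$ and $\mu$ taken from the first $i$ tuples. These spaces increase. If $V_i\ne V$, apply Lemma 14 to $H^+$ and a nonzero functional vanishing on $V_i$. It gives $V_{i+1}\ne V_i$. Therefore $V_t=V$, and FIT succeeds by Lemma 11(i).

*Tests.* The series (4) span a space of dimension at most $(2\sigma+1)p+1$. Consider the subspace annihilated by the batches drawn so far in step 5. While it contains a series that is nonzero on some string of length at most $N$, the next batch lowers its dimension, by Lemma 13. So the equations returned by FIT hold on all strings of length at most $N$.

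By Lemma 11(ii), the output agrees with $f$ on these strings. Their difference has a linear grammar with at most $n+p$ nonterminals, so it is zero by Corollary 10. $\square$

We have made no attempt to reduce the degree of the polynomial, which is large. Over $\mathbb Q$, the theorem counts arithmetic operations. Over a finite field it gives polynomial time in the ordinary sense. For an unambiguous linear language, a sufficiently large prime field of polynomial size can always be used.

A noncommutative arithmetic circuit is *skew* if every product gate has a variable or a scalar as one of its two inputs.

**Corollary 16.** *Let $K$ be $\mathbb Q$ or a sufficiently large finite field. Suppose that $f$ has a skew circuit of a given size $m$, and that a black box evaluates $f$ on matrices. A skew circuit for $f$ can be found, with high probability, using polynomially many evaluations and field operations.*

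*Proof.* The span of $1$ and the polynomials at the gates is self-supporting, so Theorem 15 applies with $n=m+1$. An automaton with initial vector $\alpha$, transition matrices $(Y_a)$, and final vector $\beta$ receives the answer $\alpha f(Y)\beta$. Since $f$ has degree at most $m$, unfolding the output equations by length up to $m$ gives a skew circuit. $\square$

## 7 Linear vs. Nonlinear Grammars

Corollary 9 assumes unambiguity and linearity. Some assumption on ambiguity is needed for a language to have a weighted grammar at all, by a familiar argument [8]. The complement of $\{aba^2b\cdots a^nb\mid n\ge1\}$ in $\{a,b\}^*$ is a linear language. Its generating function differs from a rational function by an infinite series with arbitrarily long gaps, so it is not algebraic. Hence no weighted CFG over $\mathbb Q$ generates it.

Linearity is needed for a different reason. Let $\Sigma=\{a,b,c,d,\#\}$, and choose injections $\phi:\Sigma\to\{a,b\}^3$ and $\psi:\Sigma\to\{c,d\}^3$, extended to homomorphisms. Writing $x^R$ for the reversal of $x$, let

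$$L=\{\,x\,\#\,\phi(x^R)\,\psi(y^R)\,\#\,y\mid x,y\in\Sigma^*\}.$$

Call $\phi(x^R)\psi(y^R)$ the *core* of such a string. The string has length $2+\frac43k$ when its core has length $k$. A nonempty core is the unique longest $\#$-free substring, and it determines $x$ and $y$. So $L$ is an unambiguous concatenation of two unambiguous linear languages. Let $f$ be its characteristic series.

**Lemma 17.** *For each $k$, the letters of $\Sigma$ and the quotients $X_{u,v}=u\backslash f/v$ with $|u|=|v|=k$ freely generate a subalgebra of $K\langle\!\langle\Sigma\rangle\!\rangle$.*

*Proof.* Take a finite set of distinct formal monomials. Choose one,

$$w_0X_{u_1,v_1}w_1\cdots X_{u_D,v_D}w_D\qquad(w_i\in\Sigma^*),$$

with $D$ maximal. It suffices to find a string on which this monomial has value 1 and the others have value 0. For large $m$, put

$$z_i=\#^{m+1}\,\phi\bigl((u_i\#^m)^R\bigr)\,\psi\bigl((\#^mv_i)^R\bigr)\,\#^{m+1},\qquad w=w_0z_1w_1\cdots z_Dw_D.$$

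Then $u_iz_iv_i\in L$ and $|w|=8mD+O(1)$, where $O(1)$ is independent of $m$.

Suppose that $z$ is a substring of $w$ and $uzv\in L$ with $|u|=|v|=k$. Every substring of $w$ over $\{a,b\}$, or over $\{c,d\}$, has length at most $3m+O(1)$. The same bound holds for each of the two parts of the core of $uzv$. Hence $|z|\le8m+O(1)$.

Now factor $w$ according to any of our monomials, matching each $X_{u,v}$ with a string in its support. By the bound just proved, the monomial has exactly $D$ such factors $z$, each of length $8m-O(1)$. Both parts of the core of $uzv$ then have length $3m-O(1)$, so the corresponding strings $x$ and $y$ are longer than $k$. The core and its two adjacent $\#$'s therefore lie inside $z$.

This core is a long maximal $\#$-free substring of $w$, so it is the one inside some $z_i$. It determines $x=u_i\#^m$ and $y=\#^mv_i$. Thus $(u,v)=(u_i,v_i)$, and $z$ is the displayed occurrence of $z_i$. The factorization, and with it the monomial, is the one we started from. $\square$

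**Theorem 18.** *Over no field does $L$ have a weighted CFG with the signed FCP.*

*Proof.* Suppose it has one, and let $k$ bound the lengths of both sides of all contexts used. For $|u|,|v|\le k$, the quotient $u\backslash f/v$ differs by a polynomial from

$$\sum_{|uu'|=|v'v|=k}u'X_{uu',v'v}\,v'.$$

So $f$ and all $g_A$ belong to the free algebra of Lemma 17. Let $\theta$ be the endomorphism of that algebra that fixes the letters and sends each $X_{u,v}$ to $X_{u,v}+\#$. It preserves constant terms, and

$$\theta(f)=f+\sum_{|u|=|v|=k}u\#v\ne f.$$

The series $\theta(g_A)$ satisfy the equations of the grammar, and they are not all equal to the $g_A$. Let $j\ge1$ be the least length at which some pair differs, and let $\Delta_A$ be the part of $\theta(g_A)-g_A$ of length $j$. Subtracting the equations expresses $\Delta_A$ as a linear combination of those $\Delta_B$ for which there is a production $A\to\alpha B\beta$ with $\alpha\beta\Rightarrow^*\varepsilon$. This dependency is acyclic, because there is no derivation $A\Rightarrow^+A$. So every $\Delta_A$ is zero, a contradiction. $\square$

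## 8 Conclusion

For weighted linear grammars, as for weighted automata, suitable nonterminals can always be found among the linear combinations of quotients, and polynomially many random combinations are enough to find them. One concatenation can destroy this property. We leave open whether ordinary membership and equivalence queries can replace automaton queries while keeping the total work polynomial.
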